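\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Maximizing Submodular Functions by Multi-objective Evolutionary Algorithms: A One-Phase Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary algorithms (EAs) use little knowledge of the problem they solve, yet they have approximation guarantees on broad problem classes. Qian, Yu, Tang, Yao and Zhou proved that a multi-objective EA called GSEMO-C finds a $(\frac13-\frac{\epsilon}{n})$-approximate maximizer of a non-negative submodular function in $O(\frac1\epsilon n^4\log n)$ expected time. Their proof follows the algorithm through three phases and imports a theorem on approximate local optima. We give a short, self-contained proof with one phase and no local optima. It consists of an inequality that holds at every solution and a telescoping sum, and it yields the better bound $O(n^3/\epsilon)$. A small refinement shows that the ratio $1/3$ itself is reached in $O(n^2\log n)$ expected time. We also derive the four size-constrained guarantees of the same paper from one lemma.
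\end{abstract}

\section{Introduction}

Evolutionary algorithms (EAs) search by mutating stored solutions at random and keeping the good ones. Since they are meant for general use, their most informative running time bounds are those that cover a whole class of problems. Submodular maximization has become a standard class for this purpose.

Friedrich and Neumann~\cite{fn} showed that the multi-objective algorithm GSEMO reaches the ratio $1-1/e$ for monotone submodular functions under a size constraint. Qian \textit{et al.}~\cite{qian} went beyond monotonicity with the GSEMO-C, which also evaluates the complement of every offspring. Their leading result, Theorem~1 of~\cite{qian}, concerns non-negative submodular functions on $n$ elements without constraints. It gives the ratio $\frac13-\frac\epsilon n$ in $O(\frac1\epsilon n^4\log n)$ expected time.

The proof in~\cite{qian} imitates the local search of Feige, Mirrokni and Vondr\'ak~\cite{fmv}. It counts improvements by a factor $1+\epsilon/n^2$ until an approximate local optimum appears, and then quotes the guarantee of~\cite{fmv} for such a point. Counting multiplicative improvements requires a good starting value. Two earlier phases provide it, by waiting first for the empty set and then for the best singleton. Friedrich \textit{et al.}~\cite{fgqw} obtained the same ratio for a (1+1)-EA with heavy-tailed mutation. They secure the starting value by shifting the objective or by the $1/4$-approximation theorem for random sets. They too wait for an approximate local optimum, and then for its complement. We know of no analysis of these algorithms that avoids this route.

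This paper shows that the route is unnecessary. At \emph{every} solution $X$, the improvements available from the $n$ single flips and from complementation add up to at least $\OPT-3f(X)$. The GSEMO-C tries each of these moves with probability $\Omega(1/n^2)$. Its best value therefore drifts towards $\OPT/3$ from the first iteration on, wherever it starts. We obtain the following.
\begin{itemize}
\item Without constraints, we prove the theorem of Qian \textit{et al.} with the running time improved to $O(n^3/\epsilon)$ (\textbf{Theorem~\ref{thm:main}}). The proof needs no starting value, no approximate local optimum and no count of successful steps. A refinement, which that proof does not use, gives the ratio $1/3$ in $O(n^2\log n)$ expected time (\textbf{Proposition~\ref{prop:exact}}).
\item With a size constraint, we recover the other four theorems of~\cite{qian} (\textbf{Theorems~\ref{thm:mono}--\ref{thm:approx}}, numbered as in its journal version). Here we only condense the argument of~\cite{fn,qian}, so that one lemma serves all four cases and the dummy elements assumed in~\cite{qian} are not needed.
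\end{itemize}

The tools are known, and the simplification lies in how they are combined. The submodular inequalities behind Theorem~\ref{thm:main} are those of~\cite{fmv}, applied at an arbitrary point with the marginal gains left in place. Bounds in terms of the total positive marginal gain are folklore (see, e.g., \cite[Section~3.2]{nonadaptive}). Bruggmann and Zenklusen~\cite{bz} analyzed deterministic local search for monotone submodular functions by showing that each step closes a fraction of a similar gap. Summing the gains of many mutations is a device of Neumann and Wegener~\cite{nw}, and Crawford~\cite{crawford} used such averaging for Pareto optimization of monotone functions. Our telescoping sum is the additive drift argument of He and Yao~\cite{hy}.

Sections~\ref{sec:problems} and~\ref{sec:algorithm} describe the problems and the algorithm. Section~\ref{sec:sub} treats submodular functions, beginning with the main proof. Section~\ref{sec:nonsub} treats approximately submodular functions, and Section~\ref{sec:conclusion} closes with an open question.

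\section{Problem Classes}\label{sec:problems}

Throughout, $V$ is a set of $n\ge2$ elements and $f:2^V\to\mathbb{R}$ is non-negative. (For $n=1$, the first iteration of the GSEMO-C evaluates every subset.) We write $\overline X=V\setminus X$ and $z^+=\max\{z,0\}$. The set $X\oplus v$ is obtained from $X$ by flipping the membership of $v$. In each problem, $O$ is an optimal feasible set and $\OPT=f(O)$.

The function $f$ is \emph{monotone} if $f(X)\le f(Y)$ whenever $X\subseteq Y$. It is \emph{submodular} if it has diminishing returns, that is,
\begin{equation}\label{eq:dr}
f(X\cup\{v\})-f(X)\ \ge\ f(Y\cup\{v\})-f(Y)\qquad\text{for all }X\subseteq Y,\ v\notin Y.
\end{equation}
The standard equivalent definition is $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$~\cite{nwf}. For non-negative submodular $f$, this gives
\begin{equation}\label{eq:split}
f(A\cup B)\le f(A)+f(B)\qquad\text{and}\qquad f(A\cap B)\le f(A)+f(B).
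\end{equation}
Every submodular function also satisfies
\begin{equation}\label{eq:walk}
f(Y)\le f(X)+\sum_{v\in X\triangle Y}\big(f(X\oplus v)-f(X)\big)\qquad\text{if }Y\supseteq X\text{ or }Y\subseteq X.
\end{equation}
Indeed, pass from $X$ to $Y$ one flip at a time. Each flip inserts into a superset of $X$ or deletes from a subset of $X$, so by Eq.~\eqref{eq:dr} it gains no more than it would at $X$.

\subsection{Submodular Objectives}

\begin{definition}[Maximization with/without a Size Constraint]
In the unconstrained problem, $f$ is maximized over all subsets of $V$. Under a size constraint $k\in\{1,\ldots,n\}$, it is maximized over the subsets with at most $k$ elements.
\end{definition}

In the unconstrained problem we assume only that $f$ is non-negative and submodular. Under a size constraint, a submodular $f$ must also be nearly monotone.

\begin{definition}[$\epsilon$-Approximate Monotonicity~\cite{ksg}]
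For $\epsilon\ge0$, we call $f$ $\epsilon$-approximately monotone if inserting one element into a set never lowers its value by more than $\epsilon$.
\end{definition}

\subsection{Monotone Approximately Submodular Objectives}

For monotone $f$ under a size constraint, submodularity can be relaxed in three ways.

\begin{definition}[$\epsilon$-Diminishing Returns~\cite{kc}]
For $\epsilon\ge0$, we say that $f$ has $\epsilon$-diminishing returns if Eq.~\eqref{eq:dr} holds after subtracting $\epsilon$ from its right side.
\end{definition}

\begin{definition}[Submodularity Ratio~\cite{dk}]\label{def:ratio}
Reading $0/0$ as $1$, put
\[
\gamma_{X,k}=\min_{L\subseteq X,\ |S|\le k,\ S\cap L=\emptyset}\frac{\sum_{v\in S}\big(f(L\cup\{v\})-f(L)\big)}{f(L\cup S)-f(L)},
\qquad \gamma_{\min}=\min_{|X|=k-1}\gamma_{X,k}\in[0,1].
\]
\end{definition}

\begin{definition}[$\epsilon$-Approximate Submodularity~\cite{hs}]\label{def:approx}
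For $0\le\epsilon<1$, we call $f$ $\epsilon$-approximately submodular if $(1-\epsilon)g\le f\le(1+\epsilon)g$ pointwise for some submodular function $g$.
\end{definition}

\section{The Multi-objective Evolutionary Algorithm}\label{sec:algorithm}

The GSEMO-C (Algorithm~\ref{alg}) seeks a large value and a small size at once. We write $X\succeq Y$, and say that $X$ \emph{weakly dominates} $Y$, if $f(X)\ge f(Y)$ and $|X|\le|Y|$. We write $X\succ Y$ if, in addition, one of the inequalities is strict. Running time is the number of evaluations of $f$ until the population $P$ holds a feasible set of the required value. An iteration makes two evaluations, so it suffices to count iterations.

\begin{algorithm}[ht]
\caption{GSEMO-C~\cite{qian}}\label{alg}
\begin{algorithmic}[1]
\STATE $P\gets\{X\}$ for a uniformly random $X\subseteq V$
\LOOP
\STATE pick a uniformly random $X\in P$
\STATE obtain $X'$ from $X$ by flipping each $v\in V$ independently with probability $1/n$
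\FOR{$Y\in\{X',\overline{X'}\}$}
\STATE if no $Z\in P$ has $Z\succ Y$, delete every $Z\in P$ with $Y\succeq Z$ and insert $Y$
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We use only two standard properties of the algorithm. Let
\[
p=\frac{1}{en(n+1)}.
\]

\begin{lemma}\label{lem:alg}
\emph{(a)} Once a set has been evaluated, $P$ always contains a set that weakly dominates it.

\emph{(b)} Let $X\in P$, and let $Y$ be $X$ or one of the sets $X\oplus v$. Whatever the history, the next iteration has $X'=Y$ with probability at least $p$.
\end{lemma}

\begin{proof}
(a) A set is rejected or deleted only in favor of one that weakly dominates it, and $\succeq$ is transitive.

(b) No member of $P$ weakly dominates another, so their sizes are distinct and $|P|\le n+1$. Mutation turns $X$ into $X\oplus v$ with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. It leaves $X$ unchanged with $n-1$ times that probability.
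\end{proof}

\section{Analysis on Submodular Functions}\label{sec:sub}

\subsection{Without Constraints}

We start with the main theorem.

\begin{theorem}\label{thm:main}
Let $f$ be non-negative and submodular, and let $\epsilon>0$. In expectation, the GSEMO-C needs at most $en^2(n+1)/(3\epsilon)$ iterations to find a set $X$ with $f(X)\ge(\frac13-\frac\epsilon n)\cdot\OPT$. Its expected running time is thus $O(n^3/\epsilon)$, and in particular $O(\frac1\epsilon n^4\log n)$.
\end{theorem}

The proof rests on Lemma~\ref{lem:gain}, which bounds from below the total improvement offered by $n+1$ moves.

\begin{lemma}\label{lem:gain}
Let $f$ be non-negative and submodular. For any $X\subseteq V$, the gains $g_0=(f(\overline X)-f(X))^+$ and $g_v=(f(X\oplus v)-f(X))^+$ satisfy
\[
g_0+\sum_{v\in V}g_v\ \ge\ \OPT-3f(X).
\]
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{eq:split} to $O=(O\cap X)\cup(O\setminus X)$ and to $O\setminus X=(O\cup X)\cap\overline X$, and then apply Eq.~\eqref{eq:walk}:
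\begin{align*}
\OPT&\le f(O\cap X)+f(O\cup X)+f(\overline X)\\
&\le\Big(f(X)+\sum_{v\in X\setminus O}g_v\Big)+\Big(f(X)+\sum_{v\in O\setminus X}g_v\Big)+\big(f(X)+g_0\big).
\end{align*}
The gains are non-negative and none occurs twice.
\end{proof}

The idea is now that one iteration collects, on average, at least a fraction $p$ of this total.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\OPT>0$. Let $J_t$ be the largest value in $P$ after $t$ iterations, and let $T$ be the first $t$ with $J_t\ge(\frac13-\frac\epsilon n)\OPT$. By Lemma~\ref{lem:alg}(a), $J_t$ is the largest value evaluated so far, so it never decreases.

Fix a history of $t$ iterations with $T>t$, and take $X\in P$ with $f(X)=J_t$. If the next offspring is $X'=X\oplus v$, then $J_{t+1}-J_t\ge g_v$. If it is $X'=X$, then $\overline X$ is evaluated and $J_{t+1}-J_t\ge g_0$. These $n+1$ events are disjoint, so Lemmas~\ref{lem:alg}(b) and~\ref{lem:gain} give
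\[
\E[J_{t+1}-J_t\mid\text{history}]\ \ge\ p\,(\OPT-3J_t)\ \ge\ \frac{3p\epsilon}{n}\OPT.
\]
The increments of $J_t$ are non-negative and add up to at most $\OPT$. Hence
\[
\OPT\ \ge\ \sum_{t\ge0}\E[J_{t+1}-J_t]\ \ge\ \frac{3p\epsilon}{n}\OPT\sum_{t\ge0}\Pr(T>t)\ =\ \frac{3p\epsilon}{n}\OPT\cdot\E[T].
\]
Thus $\E[T]\le n/(3p\epsilon)=en^2(n+1)/(3\epsilon)$.
\end{proof}

The main proof is now complete. Note that it ignores the sets $\overline X\oplus v$, which the algorithm evaluates together with $X\oplus v$. Dobzinski and Mor~\cite{dm} observed that when local search achieves only the ratio $1/3$, the complement of the local optimum has a much better subset. In the same spirit, the ignored sets give enough slack to remove $\epsilon$.

\begin{proposition}\label{prop:exact}
For non-negative submodular $f$, the GSEMO-C finds a set $X$ with $f(X)\ge\OPT/3$ in $O(n^2\log n)$ expected time.
\end{proposition}

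\begin{proof}
Keep $J_t$, $X$ and $g_0$ as above, and enlarge $g_v$ to $\big(\max\{f(X\oplus v),f(\overline X\oplus v)\}-f(X)\big)^+$. The event $X'=X\oplus v$ still implies $J_{t+1}-J_t\ge g_v$.

Put $h=f(X)+g_0+\sum_{v\in\overline X\setminus O}g_v$. Then $h\ge f(\overline X)$, and $h\ge f(\overline X\oplus v)$ for all $v\in\overline X\setminus O$. Applying Eq.~\eqref{eq:walk} to $\overline X$ and its subset $O\setminus X$ gives
\[
f(O\setminus X)\le f(\overline X)+n\big(h-f(\overline X)\big).
\]
Add $n-1$ copies of $f(O\setminus X)\le f(O\cup X)+f(\overline X)$ and divide by $n$. The terms $f(\overline X)$ cancel, leaving $f(O\setminus X)\le h+(1-\frac1n)f(O\cup X)$. The sets $X\setminus O$, $\overline X\setminus O$ and $O\setminus X$ are disjoint, so as in Lemma~\ref{lem:gain},
\[
\OPT\le f(O\cap X)+h+\Big(1-\frac1n\Big)f(O\cup X)\le\Big(3-\frac1n\Big)f(X)+g_0+\sum_{v\in V}g_v.
\]

The $n+1$ gains therefore add up to at least $D_t=(\OPT-(3-\frac1n)J_t)^+$, and they still do if each is capped at $D_t$. The sequence $D_t$ never increases, and a gain $g$ lowers it by at least $\min\{g,D_t\}$. Hence $\E[D_{t+1}]\le(1-p)\E[D_t]$, with $D_0\le\OPT$.

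We finish as in multiplicative drift analysis~\cite{dg,djw}. If $J_t<\OPT/3$, then $D_t>\OPT/(3n)$. By Markov's inequality, this has probability at most $3n(1-p)^t$. The expected number of iterations is thus at most
\[
\sum_{t\ge0}\min\{1,3n(1-p)^t\}\le\Big\lceil\frac{\ln(3n)}{p}\Big\rceil+\frac1p=O(n^2\log n).\qedhere
\]
\end{proof}

\subsection{With a Size Constraint}

From here on the feasible sets are those with at most $k$ elements, so $|O|\le k$.

\begin{theorem}\label{thm:mono}
If $f$ is submodular and $\epsilon$-approximately monotone, the GSEMO-C finds a feasible $X$ with $f(X)\ge(1-1/e)(\OPT-k\epsilon)$ in $O(n^2(\log n+k))$ expected time.
\end{theorem}

Let $m(X)$ be the largest value of $f$ on $X$ and the sets $X\cup\{v\}$. Counting $X$ itself as a candidate ensures $m(X)\ge f(X)$ without dummy elements, and so
\begin{equation}\label{eq:best}
\sum_{v\in O\setminus X}\big(f(X\cup\{v\})-f(X)\big)\le k\big(m(X)-f(X)\big).
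\end{equation}
Lemma~\ref{lem:greedy} turns an affine lower bound on $m$ into a guarantee. It is the argument of~\cite{fn,qian} with the constants left free.

\begin{lemma}\label{lem:greedy}
Let $a\in[0,1]$ and $c\in\mathbb{R}$, and suppose that $m(X)\ge af(X)+(1-a)c$ whenever $|X|<k$. Then the GSEMO-C finds a feasible $X$ with $f(X)\ge(1-a^k)c$ in $O(n^2(\log n+k))$ expected time.
\end{lemma}

\begin{proof}
Say that the goal $(s,z)$ is met if some $X\in P$ has $|X|\le s$ and $f(X)\ge z$. By Lemma~\ref{lem:alg}(a), a goal once met stays met. Put $z_0=0$ and $z_{j+1}=az_j+(1-a)c$, so that $z_k=(1-a^k)c$. Consider the goals
\[
(n,0),\ (n-1,0),\ \ldots,\ (0,0),\ (1,z_1),\ \ldots,\ (k,z_k).
\]
The first is met at the start. If $X$ meets $(j,0)$ with $j\ge1$ and the next goal is unmet, then $|X|=j$, and each of the $j$ single deletions meets it. If $X$ meets $(j,z_j)$ with $0\le j<k$, then a set attaining $m(X)$ meets the next goal. By Lemma~\ref{lem:alg}(b), the expected waiting times add up to at most $\sum_{j=1}^n\frac1{jp}+\frac kp=O(n^2(\log n+k))$.
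\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
For $|X|<k$, approximate monotonicity and Eqs.~\eqref{eq:walk} and~\eqref{eq:best} give
\[
\OPT-k\epsilon\le f(O\cup X)\le f(X)+k\big(m(X)-f(X)\big).
\]
So Lemma~\ref{lem:greedy} applies with $a=1-1/k$ and $c=\OPT-k\epsilon$. If $c\ge0$, the claim follows from $a^k\le1/e$. If $c<0$, the feasible set found satisfies it because $f\ge0$.
\end{proof}

\section{Analysis on Monotone Approximately Submodular Functions}\label{sec:nonsub}

For each relaxation of submodularity, it remains to identify $a$ and $c$ in Lemma~\ref{lem:greedy}. The one-step estimates are those used in~\cite{qian}, and we rederive them. In the proofs, $X$ is any set with $|X|<k$. Monotonicity gives $\OPT\le f(O\cup X)$.

\subsection{$\epsilon$-Diminishing Returns}

\begin{theorem}\label{thm:dr}
If $f$ is monotone and has $\epsilon$-diminishing returns, the GSEMO-C finds a feasible $X$ with $f(X)\ge(1-1/e)(\OPT-k\epsilon)$ in $O(n^2(\log n+k))$ expected time.
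\end{theorem}

\begin{proof}
Insert the at most $k$ elements of $O\setminus X$ into $X$ one at a time. Each gains at most $m(X)-f(X)+\epsilon$, a non-negative number. Hence $\OPT-k\epsilon\le f(X)+k(m(X)-f(X))$, and we conclude as for Theorem~\ref{thm:mono}.
\end{proof}

\subsection{Submodularity Ratio}

\begin{theorem}\label{thm:ratio}
If $f$ is monotone, the GSEMO-C finds a feasible $X$ with $f(X)\ge(1-e^{-\gamma_{\min}})\cdot\OPT$ in $O(n^2(\log n+k))$ expected time.
\end{theorem}

\begin{proof}
The set $X$ lies in a set of size $k-1$. Definition~\ref{def:ratio} with $L=X$ and $S=O\setminus X$, together with Eq.~\eqref{eq:best}, gives $\gamma_{\min}(\OPT-f(X))\le k(m(X)-f(X))$. Apply Lemma~\ref{lem:greedy} with $a=1-\gamma_{\min}/k$ and $c=\OPT$, and use $a^k\le e^{-\gamma_{\min}}$.
\end{proof}

\subsection{$\epsilon$-Approximate Submodularity}

\begin{theorem}\label{thm:approx}
If $f$ is monotone and $\epsilon$-approximately submodular, the GSEMO-C finds in $O(n^2(\log n+k))$ expected time a feasible $X$ with
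\[
f(X)\ \ge\ \frac{1-(1-\frac1k)^k(\frac{1-\epsilon}{1+\epsilon})^k}{1+\frac{2k\epsilon}{1-\epsilon}}\cdot\OPT\ \ge\ \frac{1-e^{-1}(\frac{1-\epsilon}{1+\epsilon})^k}{1+\frac{2k\epsilon}{1-\epsilon}}\cdot\OPT.
\]
\end{theorem}

\begin{proof}
Take $g$ from Definition~\ref{def:approx}. Its values on $X$ and on all sets $X\cup\{v\}$ are at most $m(X)/(1-\epsilon)$. Applying Eq.~\eqref{eq:walk} to $g$, we get
\[
\frac{\OPT}{1+\epsilon}\le g(O\cup X)\le g(X)+k\Big(\frac{m(X)}{1-\epsilon}-g(X)\Big)\le\frac{k\,m(X)}{1-\epsilon}-\frac{(k-1)f(X)}{1+\epsilon}.
\]
Solving for $m(X)$ gives the hypothesis of Lemma~\ref{lem:greedy} with $a=(1-\frac1k)\frac{1-\epsilon}{1+\epsilon}$ and $(1-a)c=\frac{1-\epsilon}{k(1+\epsilon)}\OPT$, that is, $c=\OPT/(1+\frac{2k\epsilon}{1-\epsilon})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The unconstrained guarantee of the GSEMO-C does not depend on reaching a local optimum. In every iteration, the best value $J$ grows in expectation by at least $p(\OPT-3J)$, and summing these increments proves the theorem of Qian \textit{et al.} with a better running time. The complements of single flips then give the ratio $1/3$ in $O(n^2\log n)$ expected time. Both arguments use only the best member of the population. We leave open whether the other members allow the GSEMO-C to exceed $1/3$ by a constant in polynomial time.

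\end{document}
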